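# A short convergence proof for the memory gradient method with trust region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Shi and Shen for their memory gradient method with trust region. If the objective function is bounded below and its gradient is uniformly continuous on the initial level set, then the gradients tend to zero along every infinite run of the method. One argument covers the exact, limited minimization, Armijo, Goldstein and strong Wolfe rules. It needs no preliminary proof that the gradients are bounded and quotes no convergence theorem. The same line search estimate gives an R-linear rate whenever the objective is twice continuously differentiable and the iterates converge to a point with positive definite Hessian.

**Keywords:** unconstrained optimization, memory gradient method, line search, global convergence

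**AMS subject classification:** 90C30, 49M37, 65K05

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$, and consider the problem of minimizing $f$ by an iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=1,2,\ldots. \tag{1}$$

We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and all norms are Euclidean.

Memory gradient methods, which go back to Miele and Cantrell [6] and Cragg and Levy [3], build $d_k$ from the data of several iterations. Shi and Shen [8] proposed a method of this kind, Algorithm (A) below. Their main theorem states that $g_k\to0$ under the Armijo, Goldstein and strong Wolfe rules if $f$ is bounded below and $g$ is uniformly continuous on an open convex set containing the initial level set [8, Theorem 4.1]. For the two minimization rules they assume that $g$ is Lipschitz continuous there [8, Theorem 4.2].

The difficulty is that $\|d_k\|$ is controlled by past gradients, which may be much larger than $g_k$. The proof in [8] therefore has two stages. It first shows that $\{g_k\}$ and $\{d_k\}$ are bounded, with a separate limiting argument for each inexact rule and a fourth argument for the minimization rules. It then quotes the theorem of Bertsekas [2] on uniformly gradient related directions. As stated in [8], that theorem concerns only limit points, so a further argument is needed when the iterates are unbounded. This case does occur: $f(x)=e^{-x}$ satisfies the hypotheses and has no stationary point.

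Another route is the classical one of proving $g_k^Td_k/\|d_k\|\to0$ rule by rule; see Wolfe [9] and Ortega and Rheinboldt [7, section 14.2]. For rules that cap the step size, this requires an additional condition on the length of $d_k$. A recent proof of this type, for a modified L-BFGS method, is given by Mannel [5, Theorem 4.10]. It treats Armijo and Wolfe steps separately, and for Armijo steps it assumes uniform continuity of $f$ or $g$ on a neighborhood of the level set.

In this paper we prove both theorems of Shi and Shen at once. We show directly that, unless $g_k\to0$, the objective falls by a fixed amount infinitely often. The boundedness stage and the quoted theorem are not needed. The rule-by-rule limiting arguments are replaced by one observation: on an initial interval where the slope stays steep, every step passes the Armijo test and fails the Goldstein and Wolfe tests. For all five rules, uniform continuity on the level set itself is enough.

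Several ingredients are borrowed. Lemma 3.1 is due to Shi and Shen and is reproved here. The use of indices at which $\|g_k\|$ sets a new record comes from their boundedness proof. Following a ray until the slope first reaches a fixed fraction of its initial value is the idea of the Curry–Altman step [1, 4], and Lemma 2.1 is a decrease estimate in the tradition of [7, section 14.2]. Our contribution is the reduction of the whole proof to these elements.

Section 2 treats the line search rules and section 3 the search directions. Section 4 completes the proof of global convergence. Section 5, which is not needed for that proof, sharpens the rate theorem of [8].

## 2. Preliminary

### 2.1. *Line search rules*

Fix $\sigma>0$ and $0<\mu_1<\mu_2<1$. At iteration $k$ put

$$\phi(t)=f(x_k+td_k)-f_k,\qquad p_k=-g_k^Td_k=-\phi'(0),$$

and suppose that $p_k>0$. The step size $\alpha_k>0$ obeys one of the following rules.

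(a) *Exact minimization rule.* $\alpha_k$ minimizes $\phi$ on $[0,\infty)$.

(b) *Limited minimization rule.* $\alpha_k$ minimizes $\phi$ on $[0,\sigma]$.

(c) *Armijo rule.* $\alpha_k$ is the largest $t\in\{\sigma,\sigma/2,\sigma/4,\ldots\}$ with $\phi(t)\le-\mu_1p_kt$.

(d) *Goldstein rule.* $-\mu_2p_k\alpha_k\le\phi(\alpha_k)\le-\mu_1p_k\alpha_k$.

(e) *Strong Wolfe rule.* $\phi(\alpha_k)\le-\mu_1p_k\alpha_k$ and $|\phi'(\alpha_k)|\le\mu_2p_k$.

These are the rules of [8], without the restriction $\mu_1<1/2$. A parameter that does not occur in the chosen rule may be given any admissible value. Every rule ensures $f_{k+1}\le f_k$.

### 2.2. *A common decrease estimate*

**Lemma 2.1.** Let $p_k>0$, and let $r>0$ be such that

$$\|g(y)-g_k\|<(1-\mu_2)\frac{p_k}{\|d_k\|}\quad\text{whenever }\|y-x_k\|<r\text{ and }f(y)\le f_k. \tag{2}$$

Then each of the rules (a)–(e) gives

$$f_k-f_{k+1}\ge\mu_1\min\left\{\sigma p_k,\ \frac r2\cdot\frac{p_k}{\|d_k\|}\right\}. \tag{3}$$

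*Proof.* Put $T=r/\|d_k\|$. We claim that

$$\phi'(t)<-\mu_2p_k\quad\text{and}\quad\phi(t)<-\mu_2p_kt\qquad(0<t<T). \tag{4}$$

The first inequality holds at $t=0$. If it fails in $(0,T)$, then by continuity it fails at a least $t$. Since $\phi$ decreases on $[0,t]$, we may apply (2) to $y=x_k+td_k$. This gives $\phi'(t)=-p_k+(g(y)-g_k)^Td_k<-\mu_2p_k$, a contradiction. The second inequality follows by integration.

By (4), every $t\in(0,T)$ violates (d) and (e) and passes the test in (c). Thus $\alpha_k\ge T$ under (d) and (e), while under (c) either $\alpha_k=\sigma$ or $2\alpha_k\ge T$. With $\tau=\min\{\sigma,T/2\}$, these three rules therefore give $\phi(\alpha_k)\le-\mu_1p_k\alpha_k\le-\mu_1p_k\tau$. Rules (a) and (b) give $\phi(\alpha_k)\le\phi(\tau)\le-\mu_1p_k\tau$. This is (3). □

## 3. Memory gradient method

The method of [8] is as follows.

**Algorithm (A).**

*Step 0.* Choose an integer $m\ge2$, a number $s>m-1$ and a point $x_1\in R^n$. Set $k=1$.

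*Step 1.* Stop if $g_k=0$.

*Step 2.* Put $m_k=\min\{k,m\}$, choose $\lambda_k\ge0$, and let

$$d_k=-\sum_{i=1}^{m_k}\beta_i\,g_{k-i+1},$$

where the weights $\beta_i$, which depend on $k$, minimize $g_k^Td_k+\frac12\lambda_k\|d_k\|^2$ subject to

$$\sum_{i=1}^{m_k}\beta_i\ge s,\qquad 0\le\beta_1\le s,\qquad 0\le\beta_i\le\frac{\|g_k\|^2}{\|g_k\|^2+|g_k^Tg_{k-i+1}|}\quad(2\le i\le m_k). \tag{5}$$

*Step 3.* Choose $\alpha_k$ by one of the rules (a)–(e), define $x_{k+1}$ by (1), increase $k$ by one and return to Step 1.

Only the constraints (5) will be used, so our results hold for any feasible weights. Put

$$c=s-m+1>0,\qquad \delta_k=\max_{1\le i\le m_k}\|g_{k-i+1}\|.$$

**Lemma 3.1** (cf. [8, Lemmas 4.1 and 4.2]). The directions of Algorithm (A) satisfy $p_k\ge c\|g_k\|^2$ and $\|d_k\|\le2s\delta_k$.

*Proof.* We have

$$p_k=\|g_k\|^2\sum_{i=1}^{m_k}\beta_i-\sum_{i=2}^{m_k}\beta_i\left(\|g_k\|^2-g_k^Tg_{k-i+1}\right)\ge s\|g_k\|^2-(m-1)\|g_k\|^2,$$

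because by (5) each term of the second sum is at most $\|g_k\|^2$. Also $\beta_i\le1$ for $i\ge2$, so $\|d_k\|\le(s+m-1)\delta_k\le2s\delta_k$. □

## 4. Global convergence

We make two assumptions.

**(H1).** $f$ is bounded below on $R^n$.

**(H3′).** $g$ is uniformly continuous on $L_0=\{x\in R^n\mid f(x)\le f(x_1)\}$.

Assumptions (H2) and (H3) of [8] require, respectively, Lipschitz and uniform continuity of $g$ on an open convex set containing the level set of the starting point. Each implies (H3′). The following theorem therefore contains Theorem 4.1, Corollary 4.1 and Theorem 4.2 of [8].

**Theorem 4.1.** Let (H1) and (H3′) hold. If Algorithm (A), with any of the rules (a)–(e), generates an infinite sequence $\{x_k\}$, then

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose not, and put $G_k=\max\{1,\|g_1\|,\ldots,\|g_k\|\}$. Then $\|g_k\|^2/G_k$ does not tend to zero either. This is clear if $\{G_k\}$ is bounded, and otherwise $\|g_k\|=G_k\ge1$ for infinitely many $k$. By Lemma 3.1 and $s>1$,

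$$\frac{p_k}{\max\{1,\|d_k\|\}}\ge\frac{c}{2s}\cdot\frac{\|g_k\|^2}{G_k}.$$

Hence there is an $\varepsilon>0$ such that, for infinitely many $k$,

$$p_k\ge\varepsilon\quad\text{and}\quad p_k/\|d_k\|\ge\varepsilon. \tag{6}$$

By (H3′), choose $r>0$ such that $\|g(y)-g(x)\|<(1-\mu_2)\varepsilon$ for all $x,y\in L_0$ with $\|y-x\|<r$. Since $f_k\le f_1$, condition (2) holds with this $r$ at every index satisfying (6). At each such index, Lemma 2.1 gives

$$f_k-f_{k+1}\ge\mu_1\varepsilon\min\{\sigma,r/2\}.$$

The nonincreasing sequence $\{f_k\}$ thus tends to $-\infty$, contrary to (H1). □

## 5. Linear convergence rate

In this section (H1) and (H3′) are replaced by the local assumption of [8].

**(H4).** $f$ is twice continuously differentiable, Algorithm (A) generates an infinite sequence $x_k\to x^*$, and there are $\rho>0$ and $M'>m'>0$ such that

$$m'\|y\|^2\le y^T\nabla^2f(x)y\le M'\|y\|^2\qquad(\|x-x^*\|<2\rho,\ y\in R^n).$$

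Under (H4), Theorem 5.1 of [8] gives an alternative: either the convergence is R-linear, or the ratio of the current error to a recent error tends to zero along a subsequence. We show that the first conclusion always holds.

**Theorem 5.1.** If (H4) holds, then for each of the rules (a)–(e),

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}<1.$$

*Proof.* Since $\{g_k\}$ converges, we may enlarge $M'$ so that $\|g_k\|\le M'\rho$ for all $k$. Take $k\ge m$ so large that $\|x_j-x^*\|<\rho$ for all $j>k-m$. Below, $c_1$ and $c_2$ are positive constants independent of $k$.

By the Cauchy–Schwarz inequality, $r=(1-\mu_2)p_k/(M'\|d_k\|)$ is at most $\rho$. As $g$ is $M'$-Lipschitz on the ball in (H4), this $r$ satisfies (2). Lemmas 2.1 and 3.1, together with $\|g_k\|\le\delta_k$, give

$$f_k-f_{k+1}\ge\mu_1\min\left\{\sigma c\|g_k\|^2,\ \frac{(1-\mu_2)c^2\|g_k\|^4}{8M's^2\delta_k^2}\right\}\ge c_1\frac{\|g_k\|^4}{\delta_k^2}. \tag{7}$$

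The left side tends to zero and $\{\delta_k\}$ is bounded, so $g(x^*)=0$. Put $e_j=f_j-f(x^*)$. For $j>k-m$, Taylor's formula yields

$$\frac{m'}2\|x_j-x^*\|^2\le e_j\le\frac{M'}2\|x_j-x^*\|^2,\qquad m'\|x_j-x^*\|\le\|g_j\|\le M'\|x_j-x^*\|. \tag{8}$$

Since $g_j\ne0$, it follows that $e_j>0$ and that $\|g_j\|^2/e_j$ lies between two positive constants. As $\{e_j\}$ is nonincreasing, (7) implies

$$e_{k-m+1}-e_{k+1}\ge e_k-e_{k+1}\ge c_2\frac{e_k^2}{e_{k-m+1}}\ge c_2\frac{e_{k+1}^2}{e_{k-m+1}}.$$

The ratio $q=e_{k+1}/e_{k-m+1}\in(0,1]$ therefore satisfies $1\ge q+c_2q^2\ge(1+c_2)q^2$. Thus $e_{k+1}\le(1+c_2)^{-1/2}e_{k-m+1}$ for all large $k$, and (8) gives

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le(1+c_2)^{-1/(4m)}<1.\qquad\square$$

## 6. Conclusion

For a function that is bounded below and has a uniformly continuous gradient on the initial level set, global convergence of Algorithm (A) follows from one line search estimate and two elementary bounds on the direction. Under (H4), the same facts give R-linear convergence. The algorithm enters only through Lemma 3.1, so both proofs apply, under the same assumptions and step size rules, to any directions that satisfy its two inequalities.

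## References

[1] M. Altman, Generalized gradient methods of minimizing a functional, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys. 14 (1966) 313–318.

[2] D.P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods* (Academic Press, New York, 1982).

[3] E.E. Cragg and A.V. Levy, Study on a supermemory gradient method for the minimization of functions, J. Optim. Theory Appl. 4 (1969) 191–205.

[4] H.B. Curry, The method of steepest descent for non-linear minimization problems, Quart. Appl. Math. 2 (1944) 258–261.

[5] F. Mannel, A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization, arXiv:2401.03805 (2024).

[6] A. Miele and J.W. Cantrell, Study on a memory gradient method for the minimization of functions, J. Optim. Theory Appl. 3 (1969) 459–470.

[7] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, New York, 1970).

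[8] Z.J. Shi and J. Shen, On memory gradient method with trust region for unconstrained optimization, Numer. Algorithms 41 (2006) 173–196.

[9] P. Wolfe, Convergence conditions for ascent methods, SIAM Rev. 11 (1969) 226–235.
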